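\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Quantum Interpolating Ensemble: Rational Recurrences and Fluctuations of Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum interpolating ensemble is a family of measures on $m\times m$ density matrices, with parameters $\theta>0$ and $a>-1$, that contains the Bures-Hall and Hilbert-Schmidt ensembles. Wei and Witte computed its average purity and von Neumann entropy. In this work, all joint moments of these quantities are obtained exactly for every $\theta$, $a$ and $m$. We then let $m\to\infty$ at fixed $\theta$, with $a$ either fixed or tending to infinity so that $a/m$ has a finite limit. The R\'enyi entropies of positive index, including the von Neumann entropy, are shown to have jointly Gaussian fluctuations with explicit mean and covariance, and their cumulants of every order are bounded. We also prove that the associated bi-orthogonal polynomials satisfy recurrence relations of bounded length and degree exactly when $\theta$ is rational, and we give the coefficients for every rational $\theta$.
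\end{abstract}

\noindent\emph{Keywords:} entanglement entropy; interpolating ensemble; cumulants; central limit theorem; bi-orthogonal polynomials.

\noindent Mathematics Subject Classification 2020: 81P40, 60B20, 60F05, 42C05

\section{Introduction and Interpolating Ensemble}

Random density matrices model generic quantum states, whose entanglement is measured by entropies of the spectrum. The two measures used most often are the Hilbert-Schmidt and Bures-Hall ensembles. Building on the $\theta$-deformed Bures ensemble of Forrester and Li~\cite{FL}, Wei and Witte~\cite{WW} placed both in the family
\begin{equation}\label{eq:f}
f(\bm\lambda)\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{1\le i<j\le m}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\big(\lambda_i^\theta-\lambda_j^\theta\big)\prod_{i=1}^m\lambda_i^a,\qquad \lambda_i>0,
\end{equation}
where $\theta>0$ and $a>-1$. For subsystems of dimensions $m\le n$, the Bures-Hall ensemble has $(\theta,a)=(1,n-m-\frac12)$ and the Hilbert-Schmidt ensemble has $(\theta,a)=(2,n-m)$.

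These two cases have been studied in detail. For the Hilbert-Schmidt ensemble, one knows all moments of purity~\cite{Giraud}, the mean and variance of von Neumann entropy~\cite{Page,VPO,Wei17}, and a recursion for its higher cumulants~\cite{HW}. Central limit theorems for the underlying Wishart matrices are classical~\cite{LP}. For the Bures-Hall ensemble, the von Neumann entropy has been treated up to its third cumulant~\cite{Wei20,WHW}. Difference equations for the averages in both cases appear in~\cite{HWWF}, and Coulomb gas calculations of entropy distributions in~\cite{NMV,BN}. For general $\theta$, the only results on entropies that we know of are the two averages in~\cite{WW}. The general fluctuation theory of~\cite{BGK} requires analytic interactions. It does not apply to~\eqref{eq:f} for general $\theta$ when $a$ is fixed, because the spectrum then reaches the singularity at the origin.

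The same ensemble has an associated system of bi-orthogonal polynomials. Recurrence relations for such systems were found for $\theta=1$ in~\cite{BGS10}, for integer $1/\theta$ in~\cite{CLTY}, and for integer $\theta$ in~\cite{WW}, where the coefficients were computed for $\theta=1,2$. An analogous relation for Muttalib-Borodin polynomials with rational $\theta$ is given in~\cite{CR}. Wei and Witte expected that such structures fail for generic $\theta$.

Two questions thus arise. For which $\theta$ does a finite recurrence exist? How are the entropies distributed around their averages? Section~\ref{sec:rec} shows that a recurrence of bounded length and degree exists precisely for rational $\theta$, and determines its coefficients. Section~\ref{sec:ent} contains our main results. Theorem~\ref{th:exact} extends the two averages of~\cite{WW} to joint moments of all orders. Theorem~\ref{th:main} gives, for each fixed $\theta>0$ and in the regime~\eqref{eq:regime}, the asymptotic mean and covariance, cumulant bounds and the Gaussian limit for R\'enyi entropies of any positive indices. For example, when $a$ is fixed, the von Neumann entropy has variance asymptotic to $1/(2\theta m^2)$.

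\section{Recurrence Relations of the $\theta$-deformed Bi-orthogonal System}\label{sec:rec}

In this section $a,b>-1$ and $\beta=(a+b+1)/\theta>0$. We write $(y)_n=y(y+1)\cdots(y+n-1)$. The hybrid polynomials of~\cite{WW} are
\begin{equation}\label{eq:p}
\tilde p_n(x)=\sum_{j=0}^n\frac{c_n(j)\,x^j}{\Gamma(a+1+\theta j)},\qquad c_n(j)=\frac{(-1)^j(j+\beta)_n}{j!\,(n-j)!},
\end{equation}
and their duals $\tilde q_n$, obtained by exchanging $a$ and $b$. By~\cite[Proposition 2.6]{FL}, the functions $\tilde p_n(x^\theta)$ and $\tilde q_n(y^\theta)$ are bi-orthogonal for the weight $x^ay^be^{-x-y}/(x+y)$. The ensemble~\eqref{eq:f} corresponds to $b=a+1$. By symmetry it suffices to treat $\tilde p_n$.

\subsection{General $\theta>0$ case}

\begin{theorem}\label{th:nec}
Fix integers $D,L\ge0$. Suppose that for infinitely many $n$ there are polynomials $C_{n,0},\dots,C_{n,L}$ of degree at most $D$, not all zero, such that $\sum_{k=0}^LC_{n,k}(x)\tilde p_{n+k}(x)=0$. Then $\theta$ is rational, with denominator at most $D$.
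\end{theorem}

\begin{proof}
Take such an $n\ge D$ and write $C_{n,k}(x)=\sum_{i=0}^D\alpha_{ki}x^i$. For $D\le j\le n$,
\[
c_{n+k}(j-i)=\frac{(-1)^j\,\Gamma(n+j-D+\beta)}{\Gamma(j+\beta)\,j!\,(n+L+D-j)!}\;\pi_{ki}(j),
\]
where
\[
\pi_{ki}(j)=(-1)^i(n+j-D+\beta)_{D+k-i}\,(j-i+\beta)_i\,(j-i+1)_i\,(n+k+i+1-j)_{L+D-k-i}
\]
is a polynomial of degree $L+2D$. Put $\Pi_i=\sum_k\alpha_{ki}\pi_{ki}$. The coefficient of $x^j$ in the assumed relation gives
\begin{equation}\label{eq:Pi}
\sum_{i=0}^D\Pi_i(j)\,\frac{\Gamma(a+1+\theta j)}{\Gamma(a+1+\theta(j-i))}=0,\qquad D\le j\le n.
\end{equation}
For $k'\le L$, the value $\pi_{ki}(n+k'+i)$ is zero if $k<k'$ and nonzero if $k=k'$. Hence $\pi_{0i},\dots,\pi_{Li}$ are linearly independent, and the $\Pi_i$ are not all zero.

The tuples of polynomials of degree at most $L+2D$ that satisfy~\eqref{eq:Pi} form finite-dimensional spaces, which decrease with $n$ and are nonzero for infinitely many $n$. Therefore one nonzero tuple satisfies~\eqref{eq:Pi} for all $j\ge D$. By Stirling's formula, each term with $\Pi_i\ne0$ is asymptotic to a nonzero multiple of $j^{\deg\Pi_i+\theta i}$. The largest exponent must occur twice, so $\theta(i-i')\in\mathbb Z$ for some $0\le i'<i\le D$.
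\end{proof}

\subsection{Rational $\theta$ case}

The next result is the converse, with the least degree in $x$ allowed by Theorem~\ref{th:nec}.

\begin{theorem}\label{th:rec}
Let $\theta=\mu/\nu$ with coprime positive integers $\mu,\nu$. For every $n\ge0$,
\begin{equation}\label{eq:rec}
x^\nu\sum_{k=0}^{\mu}a_{n,k}\,\tilde p_{n+k}(x)=\sum_{l=-\min(\nu,n)}^{\mu+\nu}r_{n,l}\,\tilde p_{n+l}(x),
\end{equation}
where
\begin{align}
a_{n,k}&=\binom{\mu}{k}\frac{2n+2k+\beta}{(2n+k+\beta)_{\mu+1}},\label{eq:a}\\
r_{n,l}&=(2n+2l+\beta)\sum_{t=\max(0,n-\nu)}^{n+l}\frac{(-1)^{n+\mu+t}\,(t+1)_\nu\,(t+\beta)_\nu\,(\theta t+b+1)_\mu}{(t+\nu-n)!\,(n+l-t)!\,(t+n+l+\beta)_{\mu+\nu+1-l}}.\label{eq:r}
\end{align}
\end{theorem}

\begin{remark}
The sum~\eqref{eq:r} has at most $l+\nu+1$ terms. The recurrences of~\cite{WW} are~\eqref{eq:rec} multiplied by $2n+\beta+1$ for $\theta=1$ and by $2n+\beta+2$ for $\theta=2$. By Theorem~\ref{th:nec}, recurrences of bounded length that are linear in $x$ exist only for integer $\theta$.
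\end{remark}

\begin{proof}
We use the connection with Jacobi polynomials found in~\cite{BGS14,FL}. The polynomials
\[
J_N(x)=\sum_jc_N(j)x^j=\frac{x^{1-\beta}}{N!}\frac{\mathrm d^N}{\mathrm dx^N}\big[x^{N+\beta-1}(1-x)^N\big]
\]
satisfy $\int_0^1x^{j+\beta-1}J_N(x)\dd x=(-1)^N(j-N+1)_N/(j+\beta)_{N+1}$, by integration by parts. They are thus orthogonal for the weight $x^{\beta-1}$, with squared norm $1/(2N+\beta)$. It follows that the coefficient of $\tilde p_N$ in a polynomial $\sum_jf_jx^j/\Gamma(a+1+\theta j)$ is
\begin{equation}\label{eq:coef}
(-1)^N(2N+\beta)\sum_jf_j\,\frac{(j-N+1)_N}{(j+\beta)_{N+1}}.
\end{equation}
Put $M=n+\mu$ and $\Delta[R]=\sum_{j=0}^M(-1)^jR(j)/(j!(M-j)!)$. This functional annihilates polynomials of degree less than $M$, and $\Delta[1/(j+y)]=1/(y)_{M+1}$. Consider
\[
\phi(x)=\sum_{j=0}^M\frac{(-1)^j(j+\beta)_n}{j!\,(M-j)!}\,\frac{x^j}{\Gamma(a+1+\theta j)}.
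\]
For $N<n$, its coefficient~\eqref{eq:coef} vanishes, since $\Delta$ acts on a polynomial of degree $n-1$. For $N=n+k$ with $0\le k\le\mu$, the substitution $j=N+i$ turns~\eqref{eq:coef} into
\[
\sum_{i=0}^{\mu-k}\frac{(-1)^i(2N+\beta)}{i!\,(\mu-k-i)!\,(i+2n+k+\beta)_{k+1}}=\frac{2N+\beta}{k!\,(\mu-k)!}\int_0^1y^{2n+k+\beta-1}(1-y)^\mu\dd y=a_{n,k}.
\]
Hence the left side of~\eqref{eq:rec} is $x^\nu\phi(x)$.

Since $\theta\nu=\mu$, the coefficient of $\tilde p_N$ in $x^\nu\phi(x)$ is $(-1)^N(2N+\beta)\Delta[R]$, where
\[
R(j)=\frac{(j+\beta)_n\,(a+1+\theta j)_\mu\,(j+\nu-N+1)_N}{(j+\nu+\beta)_{N+1}}=O(j^{M-1}).
\]
Only the poles of $R$ contribute to $\Delta[R]$. They lie at $j=-\beta-\nu-t$ with $\max(0,n-\nu)\le t\le N$, so there are none if $N<n-\nu$. Using $\theta\beta=a+b+1$, the residues are
\[
(-1)^{n+\mu+N+t}\,\frac{(t+1)_\nu\,(\theta t+b+1)_\mu\,(t+\beta)_N}{(t+\nu-n)!\,(N-t)!}.
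\]
Each is divided by $(t+\beta+\nu)_{M+1}$ in $\Delta[R]$. For $N=n+l$ with $l\le\mu+\nu$ we have
\[
\frac{(t+\beta)_N}{(t+\beta+\nu)_{M+1}}=\frac{(t+\beta)_\nu}{(t+N+\beta)_{\mu+\nu+1-l}},
\]
which gives~\eqref{eq:r}. Larger $l$ are excluded by the degree of $x^\nu\phi$.
\end{proof}

\section{Statistics of Entanglement Entropies}\label{sec:ent}

We first derive exact formulas for moments and cumulants. We then state the result on fluctuations, and prove it by estimating the cumulant formula.

\subsection{Entanglement entropies and exact moments}

Let $P_z=\sum_i\lambda_i^z$, so that $P_2$ is the purity. The R\'enyi entropy of index $z>0$ and its limiting case, the von Neumann entropy, are
\[
S_z=\frac{\ln P_z}{1-z},\qquad S_1=-\sum_i\lambda_i\ln\lambda_i=-\partial_zP_z\big|_{z=1}.
\]
They take values in $[0,\ln m]$. Define
\[
s_j=a+1+\theta(j-1),\qquad d=\sum_{j=1}^ms_j,\qquad
F(\bm\sigma)=\prod_{j=1}^m\Gamma(\sigma_j)\prod_{i<j}\frac{\sigma_j-\sigma_i}{\sigma_j+\sigma_i},
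\]
and let $\bm s=(s_1,\dots,s_m)$. The coordinate vectors of $\mathbb C^m$ are denoted by $\bm e_j$.

\begin{theorem}\label{th:exact}
For any $\theta>0$, $a>-1$, $m,k\ge1$ and $\Re z_1,\dots,\Re z_k>0$,
\begin{equation}\label{eq:exact}
\E[P_{z_1}\cdots P_{z_k}]=\frac{\Gamma(d)}{\Gamma(d+z_1+\dots+z_k)}\sum_{j_1,\dots,j_k=1}^m\frac{F(\bm s+z_1\bm e_{j_1}+\dots+z_k\bm e_{j_k})}{F(\bm s)}.
\end{equation}
Every summand is holomorphic in this region. The joint moment $\E[S_1^pP_2^{k-p}]$ is obtained by applying $(-1)^p\partial_{z_1}\cdots\partial_{z_p}$ at $z_1=\dots=z_p=1$ and $z_{p+1}=\dots=z_k=2$.
\end{theorem}

\begin{remark}
For $k=1$, with $\beta=2(a+1)/\theta$, the sum in~\eqref{eq:exact} equals
\[
\frac{\theta}{z}\sum_{j=0}^{m-1}\frac{(-1)^{m-1-j}}{j!\,(m-1-j)!}\,\frac{(s_{j+1}+z/2)\,\Gamma(s_{j+1}+z)}{\Gamma(s_{j+1}+1)}\,\frac{(j+\beta)_m\,(j+1-m+z/\theta)_m}{(j+\beta+z/\theta)_m}.
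\]
The value of~\eqref{eq:exact} at $z=2$ and its derivative at $z=1$ then give the two averages of~\cite{WW}. Sums of this type were used for the Hilbert-Schmidt purity in~\cite{Giraud}.
\end{remark}

\begin{proof}
For $\Re\sigma_j>0$ put
\[
\langle\Phi\rangle_{\bm\sigma}=\frac1{m!}\int_{\mathbb R_+^m}\Phi(\bm x)\prod_{i<j}\frac{x_j-x_i}{x_j+x_i}\,\det\big(x_i^{\sigma_j-1}\big)\prod_ie^{-x_i}\dd x_i.
\]
When $\Phi=1$, antisymmetry allows us to replace the determinant by $m!\prod_ix_i^{\sigma_i-1}$. By Schur's identity, the product over $i<j$ is the Pfaffian of the matrix $((x_j-x_i)/(x_j+x_i))$, bordered by ones if $m$ is odd. Each term of the Pfaffian is integrated using
\[
\int_0^\infty\!\!\int_0^\infty\frac{y-x}{y+x}\,x^{\sigma-1}y^{\sigma'-1}e^{-x-y}\dd x\dd y=\Gamma(\sigma)\Gamma(\sigma')\,\frac{\sigma'-\sigma}{\sigma'+\sigma},
\]
which is a beta integral. A second use of Schur's identity gives $\langle1\rangle_{\bm\sigma}=F(\bm\sigma)$. With $T_z=\sum_ix_i^z$, expansion of the determinant also gives
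\begin{equation}\label{eq:shift}
\langle T_z\Phi\rangle_{\bm\sigma}=\sum_{j=1}^m\langle\Phi\rangle_{\bm\sigma+z\bm e_j}.
\end{equation}

The unconstrained ensemble is the probability measure with $\E[\Phi]=\langle\Phi\rangle_{\bm s}/F(\bm s)$. By~\eqref{eq:shift}, $\E[T_{z_1}\cdots T_{z_k}]$ is the sum in~\eqref{eq:exact}. As in~\cite{WW}, homogeneity shows that $\bm\lambda=\bm x/T_1$ has the law~\eqref{eq:f} and is independent of $T_1$, which is a gamma variable of shape $d$. Since $T_z=T_1^zP_z$, this proves~\eqref{eq:exact}. Differentiation is permitted because $P_z$ is holomorphic and bounded by $m$ for $\Re z>0$.
\end{proof}

Formula~\eqref{eq:exact} involves large cancellations, so we convert the shifts~\eqref{eq:shift} into nested contour integrals. This technique comes from Macdonald processes~\cite{BC,BG}, and related operator methods have been applied to matrix products~\cite{GS,Ahn}. Define
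\begin{align*}
W_z(u;\bm\sigma)&=\frac{2u+z}{2uz}\,\frac{\Gamma(u+z)}{\Gamma(u)}\prod_{j=1}^m\frac{(u+z-\sigma_j)(u+\sigma_j)}{(u-\sigma_j)(u+z+\sigma_j)},\qquad W_z(u)=W_z(u;\bm s),\\
1+g_{z,w}(u,v)&=\Big(1+\frac{zw}{(u-v+z)(u-v-w)}\Big)\Big(1+\frac{zw}{(u+v)(u+v+z+w)}\Big).
\end{align*}
Let each of $\Omega_1,\dots,\Omega_k$ be a finite union of piecewise smooth Jordan domains with disjoint closures in $\Re u>0$. We call these sets \emph{admissible} for $z_1,\dots,z_k$ if each contains $s_1,\dots,s_m$ and
\begin{equation}\label{eq:adm}
\overline{\Omega_l}+z_l\subset\Omega_{l'},\qquad(\overline{\Omega_l}-z_{l'})\cap\partial\Omega_{l'}=\emptyset\qquad\text{for }l<l'.
\end{equation}

\begin{lemma}\label{l:graph}
For $\Re z_l>0$ and admissible sets, the joint cumulant over the unconstrained ensemble is
\begin{equation}\label{eq:graph}
\kappa_k(T_{z_1},\dots,T_{z_k})=\oint_{\partial\Omega_1}\!\!\cdots\oint_{\partial\Omega_k}\ \sum_{\mathcal G}\prod_{\{l<l'\}\in\mathcal G}g_{z_l,z_{l'}}(u_l,u_{l'})\prod_{l=1}^kW_{z_l}(u_l)\frac{\mathrm du_l}{2\pi\ii},
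\end{equation}
where $\mathcal G$ runs over the edge sets of connected simple graphs on $\{1,\dots,k\}$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that, whenever all $\sigma_j$ lie in all $\Omega_l$,
\begin{equation}\label{eq:nest}
\langle T_{z_1}\cdots T_{z_k}\rangle_{\bm\sigma}=F(\bm\sigma)\oint\cdots\oint\prod_{l<l'}\big(1+g_{z_l,z_{l'}}(u_l,u_{l'})\big)\prod_lW_{z_l}(u_l;\bm\sigma)\frac{\mathrm du_l}{2\pi\ii}.
\end{equation}
The case $k=0$ was proved above. If two $\sigma_j$ coincide, both sides vanish. Otherwise we integrate over $u_1$ first. By~\eqref{eq:adm}, the only possible poles in $\overline{\Omega_1}$ are the $\sigma_j$. Direct calculation gives
\[
\operatorname*{Res}_{u=\sigma_j}W_z(u;\bm\sigma)=\frac{F(\bm\sigma+z\bm e_j)}{F(\bm\sigma)},\qquad
\big(1+g_{z,w}(\sigma_j,v)\big)W_w(v;\bm\sigma)=W_w(v;\bm\sigma+z\bm e_j).
\]
The entries of $\bm\sigma+z_1\bm e_j$ lie in $\Omega_2,\dots,\Omega_k$. The induction hypothesis and~\eqref{eq:shift} therefore give~\eqref{eq:nest}.

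Now set $\bm\sigma=\bm s$ and expand $\prod(1+g)$ as a sum over all graphs. The integrals factor over connected components. As subfamilies of an admissible family are admissible, this is the moment-cumulant relation with the cumulants~\eqref{eq:graph}.
\end{proof}

\subsection{Fluctuations of entropies over interpolating ensemble}

The $s_j$ are the midpoints of $m$ equal subintervals of $[A,B]$, where
\[
A=a+1-\frac\theta2,\qquad B=A+\theta m.
\]
Put $q_m=A/B$ and $\tau_m=1-q_m^2$, so that $d=\tau_mB^2/(2\theta)$. From now on we assume that
\begin{equation}\label{eq:regime}
\theta>0\text{ is fixed},\qquad m\to\infty,\qquad a\text{ is fixed or }a\to\infty,\qquad q_m\to q\in[0,1).
\end{equation}
The last condition says that $a/m$ has a finite limit, and it implies that $B$ is of order $m$. Let $\tau=1-q^2$ and
\[
H(z;\tau)={}_2F_1\Big(\frac{1-z}2,1-\frac z\theta;2;\tau\Big),\qquad
\rho(z)=\frac{q}{H(z;\tau)}\,{}_2F_1\Big(\frac{3-z}2,1-\frac z\theta;2;\tau\Big),
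\]
with $\rho=0$ if $q=0$. Euler's transformation for $\tau<1$ and Gauss' sum give
\begin{equation}\label{eq:H}
H(z;\tau)=(1-\tau)^{\frac{1+z}2+\frac z\theta}\,{}_2F_1\Big(\frac{3+z}2,1+\frac z\theta;2;\tau\Big),\qquad
H(z;1)=\frac{\Gamma(\frac{1+z}2+\frac z\theta)}{\Gamma(1+\frac z\theta)\,\Gamma(\frac{3+z}2)}.
\end{equation}
Thus $H>0$ for $z>0$. The series defining $H$ converges uniformly for $\tau\in[0,1]$, locally uniformly in $\Re z>0$, and $H(1;\tau)=1$.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:regime} and let $Z\subset(0,\infty)$ be a fixed finite set. Put $\varepsilon=1$ if $q>0$ or $\min Z>\theta/(\theta+2)$. Otherwise fix any $0<\varepsilon<(1+2/\theta)\min Z$. For indices in $Z$ and each fixed $k\ge2$,
\begin{align}
\E[S_z]&=\ln\frac dB+\frac{\ln H(z;\tau_m)}{1-z}+O(m^{-1-\varepsilon}),\label{eq:mean}\\
2d\,\Cov(S_z,S_w)&\longrightarrow\frac{zw}{z+w}\big(1-\rho(z)\rho(w)\big),\label{eq:cov}\\
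\kappa_k(S_{z_1},\dots,S_{z_k})&=O\big(m^{-k-(k-2)\varepsilon}\big),\label{eq:cum}
\end{align}
where the quotient in~\eqref{eq:mean} is extended to $z=1$ by continuity. Moreover $|\rho(z)|<1$, and the vector $\big(\sqrt{2d}\,(S_z-\E[S_z])\big)_{z\in Z}$ converges in distribution, with all moments, to the centred Gaussian vector with covariance~\eqref{eq:cov}.
\end{theorem}

For indices $z\ge1$ we always have $\varepsilon=1$, so the $k$-th cumulant is $O(m^{2-2k})$. The formulas become simpler when $q=0$, which includes every fixed $a$.

\begin{corollary}\label{c:square}
Assume~\eqref{eq:regime} with $q=0$, and let $\psi_0$ be the digamma function. For fixed $z,w>0$,
\[
\Cov(S_z,S_w)\sim\frac{zw}{\theta m^2(z+w)},\qquad
\E[S_1]=\ln\frac m2+\frac{\psi_0(2)-\psi_0(1+1/\theta)}2+o(1).
\]
For each $z>0$, the limit of $\E[S_z]-\ln m$ is strictly increasing in $\theta$.
\end{corollary}

\begin{proof}
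Here $2d\sim\theta m^2$ and $d/B\sim m/2$, so the formulas follow from Theorem~\ref{th:main} and~\eqref{eq:H}. They give the monotonicity for $z=1$. For $z\ne1$, the derivative of $\ln H(z;1)$ with respect to $1/\theta$ is $z\big[\psi_0(\frac z\theta+\frac{1+z}2)-\psi_0(\frac z\theta+1)\big]$, which has the sign of $z-1$.
\end{proof}

Growth of entanglement with $\theta$ was observed numerically in~\cite{WW}. Strict monotonicity cannot hold in every dimension, since for $m=2$ and a given $a$ the values $\theta=1$ and $\theta=2$ define the same measure. We check Theorem~\ref{th:main} against the two classical ensembles before proving it. Euler's integral gives
\begin{equation}\label{eq:rho1}
\rho(1)=\frac{\theta q\,(1-q^{2/\theta})}{1-q^2},\qquad\text{and}\qquad\Var(S_1)\sim\frac{1-\rho(1)^2}{4d}.
\end{equation}

\begin{remark}
For the Bures-Hall ensemble, $A=n-m$, $B=n$ and $\rho(1)=q$. We obtain $\Var(S_1)\sim1/(2n^2)$, in agreement with the exact variance in~\cite{Wei20}.
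\end{remark}

\begin{remark}
For the Hilbert-Schmidt ensemble, $A=n-m$, $B=n+m$ and $\rho(1)=2q/(1+q)$. We obtain $\Var(S_1)\sim(2n-m)/(4n^3)$, in agreement with~\cite{VPO,Wei17}. For $m=n$ we find $\Var(S_z)\sim z/(4m^2)$, the Coulomb gas value of~\cite{NMV}.
\end{remark}

\begin{remark}
For general $\theta$, the numbers $H(\theta j;1)/2$ are the Raney numbers with parameters $(\theta/2+1,1/2)$. The leading term of~\eqref{eq:mean} at $q=0$ thus corresponds to the equilibrium measure found in~\cite{FLZ}.
\end{remark}

\subsection{Contour estimates}

The main difficulty occurs when $a$ is fixed. The poles $s_j$ then start at a bounded distance from the imaginary axis, and there may be no room for $k$ nested loops. We deal with this by enclosing the first poles in separate discs.

Let $\gamma=1+2/\theta$. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $m$ and of the complex variables involved. With principal branches, put
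\[
\chi_q(u)^z=u^z\Big(\frac{u^2-q^2}{u^2-1}\Big)^{z/\theta},\qquad\Re u>0,\quad u\notin[|q|,1].
\]

\begin{lemma}\label{l:contour}
Assume~\eqref{eq:regime} and fix $\zeta_1,\dots,\zeta_k>0$. For every small $\eta>0$ and all large $m$, there are sets $\Omega_l$, admissible whenever all $|z_l-\zeta_l|\le\eta$, with the following properties. Here $z=z_l$, $u\in\partial\Omega_l$ and $v\in\partial\Omega_{l'}$ with $l'\ne l$.
\begin{enumerate}
\item[(a)] We have $1\lesssim|u|\lesssim B$, and $|u|\gtrsim B$ if $q>0$. The part of $\partial\Omega_l$ in $|u|\le r$ has length $\lesssim r$.
\item[(b)] $|g_{z_l,z_{l'}}(u,v)|\lesssim(|u|+|v|)^{-2}$.
\item[(c)] $|B^{-z}W_z(u)|\lesssim(|u|/B)^{\gamma\Re z}$.
\item[(d)] Except on an inner part of $\partial\Omega_l$, which is present only for fixed $a$ and does not depend on $m$,
\[
zB^{-z}W_z(u)=\chi_{q_m}\Big(\frac{u+z/2}B\Big)^z\big(1+O(|u|^{-2})\big).
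\]
\end{enumerate}
\end{lemma}

\begin{proof}
For radii with $R_l\ge2R_{l+1}$, consider the sectors
\[
\Sigma_l=\Big\{u:\ |\arg u|<\frac{\pi l}{2k+2},\quad R_l<|u|<2^lB\Big\}.
\]
In the coordinates $(\ln|u|,\arg u)$ they are nested rectangles with separated boundaries. Hence
\begin{equation}\label{eq:sep}
|u\pm v|\ge c_k(|u|+|v|),\qquad u\in\partial\Sigma_l,\quad v\in\partial\Sigma_{l'},
\end{equation}
with $c_k>0$ depending only on $k$. If $R_k$ is large, then $\overline{\Sigma_l}+z_l$ and $\overline{\Sigma_l}-z_{l'}$ lie in $\Sigma_{l'}$ for $l<l'$. When $a\to\infty$, the sets $\Omega_l=\Sigma_l$ with $R_l=2^{-l}A$ are therefore admissible.

Now let $a$ be fixed, and define $s_j$ for all $j\ge1$ by the same formula. The sets
\[
\Lambda=\Big\{s_j+\sum_{i\le k}n_i\zeta_i:\ j\ge1,\ n_i\in\{0,\pm1\}\Big\},\qquad
\Lambda_l=\Big\{s_j+\sum_{i<l}n_i\zeta_i:\ j\ge1,\ n_i\in\{0,1\}\Big\}
\]
are locally finite and independent of $m$. Choose large fixed radii $R_l\notin\Lambda$. Take $\eta$ so small that $3^{k+1}\eta<1$ and that distinct points of $\Lambda\cup\{0,R_1,\dots,R_k\}$ below $2R_1$ are more than $3^{k+1}\eta$ apart. Let $\Omega_l$ be the union of $\Sigma_l$ and the open discs of radius $3^l\eta$ about the points $p\in\Lambda_l$ with $p<R_l$. The inner part of $\partial\Omega_l$ consists of these circles and the arc $|u|=R_l$.

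Each $\Omega_l$ contains $s_1,\dots,s_m$. It remains to check~\eqref{eq:adm} for a closed disc of $\Omega_l$ with centre $p$. Its two translates lie within distance $(3^l+1)\eta<3^{l'}\eta$ of $p+\zeta_l\in\Lambda_{l'}$ and of $p-\zeta_{l'}\in\Lambda$, respectively. The first lies in a disc of $\Omega_{l'}$ if $p+\zeta_l<R_{l'}$, and in $\Sigma_{l'}$ otherwise. The second lies in a disc of $\Omega_{l'}$ if $p-\zeta_{l'}$ is one of the centres. Otherwise it avoids $\partial\Omega_{l'}$ by the choice of $\eta$. The sets are thus admissible.

Property (a) is clear. Property (b) follows from~\eqref{eq:sep} on the boundaries of the sectors, and it is immediate if one variable lies on a small circle and the other is large. The remaining pairs lie in a compact set independent of $m$, on which $g$ is continuous by~\eqref{eq:adm}.

For (d), put $y=u+z/2$. Away from the inner part, $|y|$ is large, $|y|\gtrsim|A|$, and $|y\pm t|\gtrsim|y|+|t|$ for $t\in[A,B]$. Stirling's series gives
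\[
\frac{2u+z}{2u}\,\frac{\Gamma(u+z)}{\Gamma(u)}=\frac{y\,\Gamma(y+z/2)}{\Gamma(y+1-z/2)}=y^z\big(1+O(|y|^{-2})\big),
\]
where the term of order $1/y$ vanishes because the two shifts add up to one. The product in $W_z$ has logarithm
\begin{align*}
\sum_j\Big(\ln\frac{y-s_j+z/2}{y-s_j-z/2}-\ln\frac{y+s_j+z/2}{y+s_j-z/2}\Big)
&=\frac z\theta\int_A^B\Big(\frac1{y-t}-\frac1{y+t}\Big)\dd t+O(|y|^{-2})\\
&=\frac z\theta\ln\frac{y^2-A^2}{y^2-B^2}+O(|y|^{-2}).
\end{align*}
Here we used Taylor expansion and the midpoint rule, both with error $\lesssim\sum_j(|y|+s_j)^{-3}\lesssim|y|^{-2}$. This proves (d). It also proves (c) away from the inner part, because $|y^2-A^2|\lesssim|y|^2$ and $|y^2-B^2|\gtrsim B^2$ there.

The inner part is bounded and stays away from the poles of $W_z$. On it, the $j$-th factor of the product is $\exp(-2z/s_j+O(s_j^{-2}))$ for large $j$. Hence $|W_z(u)|\lesssim m^{-2\Re z/\theta}$, which is (c).
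\end{proof}

\begin{lemma}\label{l:Y}
Assume~\eqref{eq:regime}, take $Z$ and $\varepsilon$ as in Theorem~\ref{th:main}, and put $Y_z=B^{1-z}T_z/d$. Uniformly for indices in small complex discs about the points of $Z\cup\{1\}$,
\begin{align}
\kappa_k(Y_{z_1},\dots,Y_{z_k})&=O\big(m^{-k-(k-2)\varepsilon}\big)\qquad(k\ge2\text{ fixed}),\label{eq:Ycum}\\
\E[Y_z]&=H(z;\tau_m)+O(m^{-1-\varepsilon}),\label{eq:Ymean}\\
\frac{2d\,\Cov(Y_z,Y_w)}{H(z;\tau)H(w;\tau)}&\longrightarrow Q(z,w)=\frac{zw}{z+w}\big[(z+1)(w+1)-(z-1)(w-1)\rho(z)\rho(w)\big].\label{eq:Ycov}
\end{align}
\end{lemma}

\begin{proof}
Choose the discs so small that $\gamma\Re z\ge\alpha$ on them, for some $\alpha>0$ with $\alpha>\varepsilon$ if $q=0$. Sum over those integers $j$ for which the shell $2^j\le|u|<2^{j+1}$ meets a contour. By Lemma~\ref{l:contour}(a),
\begin{equation}\label{eq:dyad}
\sum_j(2^j/B)^\alpha\lesssim1,\qquad\sum_j2^{-j}(2^j/B)^\alpha\lesssim m^{-\varepsilon}.
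\end{equation}
For $q>0$ this holds because there are boundedly many shells, all of radius comparable to $B$. For $q=0$ one uses $2^{-j}\lesssim2^{-\varepsilon j}$ and $\alpha>\varepsilon$.

\emph{Cumulants.} Since $g$ is bounded, each connected graph in~\eqref{eq:graph} can be estimated by one of its spanning trees. Restrict each $u_l$ to the shell $j_l$, and select an edge $\{l_1,l_2\}$ of the tree. By (b), this edge contributes $\lesssim2^{-j_{l_1}-j_{l_2}}$. Assign each other edge to its endpoint $l$ farther from the selected edge, and bound it by a multiple of $2^{-2j_l}$. Each vertex other than $l_1,l_2$ receives exactly one edge. By (a) and (c), the integral of $|B^{-z_l}W_{z_l}|$ over the contour in its shell is $\lesssim2^{j_l}(2^{j_l}/B)^\alpha$. Summing over the shells gives
\begin{equation}\label{eq:tree}
\big|\kappa_k(B^{-z_1}T_{z_1},\dots,B^{-z_k}T_{z_k})\big|\lesssim\Big(\sum_j(2^j/B)^\alpha\Big)^2\Big(\sum_j2^{-j}(2^j/B)^\alpha\Big)^{k-2}.
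\end{equation}
As $d/B$ is of order $m$, this and~\eqref{eq:dyad} prove~\eqref{eq:Ycum}.

\emph{Mean.} For $0<|q|<1$ and $p\in\{0,2\}$, integration around $[|q|,1]$ gives
\begin{equation}\label{eq:int}
\oint\chi_q(u)^zu^{-p}\frac{\mathrm du}{2\pi\ii}
=-\frac\tau2\oint(1-\tau t)^{\frac{z-p-1}2}\Big(1-\frac1t\Big)^{z/\theta}\frac{\mathrm dt}{2\pi\ii}
=\frac{z\tau}{2\theta}\,{}_2F_1\Big(\frac{1+p-z}2,1-\frac z\theta;2;\tau\Big).
\end{equation}
Here we set $u^2=1-\tau t$ and expanded both factors in $1<|t|<1/\tau$. For $p=0$ the contour may be taken to be the boundary of a sector with vertex at the origin. By dominated convergence, the formula for $p=0$ then holds at $q=0$ as well.

Apply Lemma~\ref{l:contour}(d) to $\E[T_z]=\oint W_z(u)\dd u/(2\pi\ii)$. By~\eqref{eq:dyad}, the error term contributes $O(m^{-\varepsilon})$ to $B^{-z}\E[T_z]$. If $a$ is fixed, we discard the inner part and join the two ends of the remaining path of $y=u+z/2$ to the origin by segments. Both changes cost $O(m^{-\alpha})$, by (c) and because $|\chi_{q_m}(y/B)^z|\lesssim m^{-\alpha}$ for bounded $y$. Now~\eqref{eq:int} gives
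\[
B^{-z}\E[T_z]=\frac{B\tau_m}{2\theta}H(z;\tau_m)+O(m^{-\varepsilon}),
\]
which is~\eqref{eq:Ymean}.

\emph{Covariance.} Rescale both variables by $B$ in~\eqref{eq:graph} with $k=2$. By the proof of~\eqref{eq:tree}, the region where either rescaled variable has modulus less than $r$ contributes $O(r^\alpha)$. Lemma~\ref{l:contour}(d) therefore gives, with $\chi=\chi_q$,
\[
\Cov(B^{-z}T_z,B^{-w}T_w)\longrightarrow K=\oint\!\!\oint\chi(u)^z\chi(v)^w\Big(\frac1{(u-v)^2}+\frac1{(u+v)^2}\Big)\frac{\mathrm du\,\mathrm dv}{(2\pi\ii)^2}.
\]
The contours are the limits of $\partial\Sigma_1/B$ and $\partial\Sigma_2/B$. For $q=0$ they meet only at the origin, where $\chi^z$ vanishes, and all the integrals below converge absolutely. Put
\[
N(u)=\frac{u\chi'(u)}{\chi(u)}-1=-\frac{2\tau}\theta\,\frac{u^2}{(u^2-q^2)(u^2-1)}.
\]
The kernel in $K$ equals both $-\partial_u\frac{2u}{u^2-v^2}$ and $\partial_v\frac{2v}{u^2-v^2}$. We integrate by parts in $u$ to compute $K/z$ and in $v$ to compute $K/w$. Adding the results,
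\[
\frac{z+w}{zw}K=\oint\!\!\oint\chi(u)^z\chi(v)^w\,\frac{2(N(u)-N(v))}{u^2-v^2}\,\frac{\mathrm du\,\mathrm dv}{(2\pi\ii)^2}.
\]
Since $1/N(u)=-\frac\theta{2\tau}(u^2-1-q^2+q^2u^{-2})$, the variables separate:
\[
\frac{2(N(u)-N(v))}{u^2-v^2}=\frac\theta\tau\,N(u)N(v)\Big(1-\frac{q^2}{u^2v^2}\Big).
\]
One more integration by parts gives $\oint\chi^zNu^{-p}\dd u=-\frac{z+1-p}z\oint\chi^zu^{-p}\dd u$, where $p=2$ is needed only if $q>0$. By~\eqref{eq:int}, we conclude that $K=\frac\tau{4\theta}H(z;\tau)H(w;\tau)Q(z,w)$. Finally $2B^2/d\to4\theta/\tau$, which proves~\eqref{eq:Ycov}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\bm Y$ be the vector formed by $Y_1$, $Y_1'=\partial_zY_z|_{z=1}$ and the $Y_z$ with $z\in Z$, and let $\hat{\bm Y}=\bm Y-\E[\bm Y]$. By Cauchy's formula, the estimates of Lemma~\ref{l:Y} may be differentiated in the indices. Thus~\eqref{eq:Ycum} holds for all joint cumulants of $\bm Y$ of order at least two. In particular, every $L^r$ norm of $\hat{\bm Y}$ with $r<\infty$ is $O(1/m)$. From $P_z=T_z/T_1^z$ we get $S_z=\ln(d/B)+\Psi_z(\bm Y)$, where
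\[
\Psi_z(\bm Y)=\frac{\ln Y_z-z\ln Y_1}{1-z}\quad(z\ne1),\qquad\Psi_1(\bm Y)=\ln Y_1-\frac{Y_1'}{Y_1}.
\]
These functions are smooth near $\lim\E[\bm Y]$, because $H>0$.

Let $\Psi_z^{(p)}$ be the Taylor polynomial of degree $p$ at $\E[\bm Y]$. For all fixed $p$ and $r$,
\begin{equation}\label{eq:taylor}
\big\|\Psi_z(\bm Y)-\Psi_z^{(p)}(\bm Y)\big\|_{L^r}=O(m^{-p-1}).
\end{equation}
On the event that $|\hat{\bm Y}|$ is below a small constant, this follows from Taylor's theorem. The complement has probability smaller than any power of $1/m$. There we use H\"older's inequality and the deterministic bound $\Psi_z(\bm Y)=O(\ln m)$, which follows from $0\le S_z\le\ln m$. The case $p=1$ of~\eqref{eq:taylor}, together with~\eqref{eq:Ymean}, proves~\eqref{eq:mean}.

The same case shows that $\Cov(S_z,S_w)=\Cov(\ell_z,\ell_w)+o(m^{-2})$, where
\[
\ell_z=\frac1{1-z}\Big(\frac{\hat Y_z}{H(z;\tau)}-z\hat Y_1\Big).
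\]
This function is holomorphic at $z=1$, and its value there is the linear part of $\Psi_1$ at $\lim\E[\bm Y]$. Since $Q(z,1)=2z$, formula~\eqref{eq:Ycov} gives
\[
2d\,\Cov(\ell_z,\ell_w)\longrightarrow\frac{Q(z,w)-2zw}{(1-z)(1-w)}=\frac{zw}{z+w}\big(1-\rho(z)\rho(w)\big).
\]
The convergence extends to $z=1$ and $w=1$ by Cauchy's formula. This proves~\eqref{eq:cov}.

For~\eqref{eq:cum}, we may replace each $\Psi_z$ by $\Psi_z^{(2k)}$ by~\eqref{eq:taylor}. It then suffices to bound the joint cumulant of $k$ nonconstant monomials in $\hat{\bm Y}$. By the Leonov-Shiryaev formula~\cite{LS}, this cumulant is a sum over those partitions of the factors whose blocks connect all $k$ monomials. Each partition contributes the product of the joint cumulants of its blocks. Blocks of size one give zero. If the blocks have sizes $k_1,\dots,k_h\ge2$, connectedness implies $\sum_i(k_i-1)\ge k-1$. With $\xi=m^{-1-\varepsilon}\ge m^{-2}$, estimate~\eqref{eq:Ycum} bounds the product by a multiple of
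\[
\prod_{i=1}^hm^{-2}\xi^{k_i-2}=\Big(\frac{m^{-2}}\xi\Big)^h\xi^{\sum_i(k_i-1)}\le m^{-2}\xi^{k-2}.
\]
This is~\eqref{eq:cum}. Since $d$ is of order $m^2$, the cumulants of order $k\ge3$ of the rescaled vector tend to zero, and the Gaussian limit follows by the method of moments.

It remains to prove that $|\rho(z)|<1$ when $q=e^{-y}$ with $y>0$. By~\eqref{eq:rho1},
\[
0<\rho(1)=\frac{\theta(1-e^{-2y/\theta})}{2\sinh y}<\frac y{\sinh y}<1.
\]
Variances are nonnegative, so~\eqref{eq:cov} gives $|\rho(z)|\le1$. If equality held, the limit in~\eqref{eq:cov} would vanish for the pair $(z,z)$ but not for the pair $(z,1)$. This contradicts the Cauchy-Schwarz inequality, and the proof of Theorem~\ref{th:main} is complete.\qed

\section{Conclusions}

We extended the exact averages over the interpolating ensemble to joint moments of all orders. In the regime~\eqref{eq:regime}, we determined the Gaussian fluctuations of the R\'enyi entropies for every $\theta>0$. When $a$ is fixed, the deformation changes their limiting covariance only through the factor $1/\theta$. We also showed that the associated bi-orthogonal polynomials have recurrences of bounded length and degree exactly when $\theta$ is rational. The regime $a/m\to\infty$, rates of convergence of the distribution functions, and large deviations of the entropies are not treated here.

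\begin{thebibliography}{99}
\bibitem{WW} L. Wei and N. Witte, Quantum interpolating ensemble: Biorthogonal polynomials and average entropies, arXiv:2103.04231.
\bibitem{FL} P. J. Forrester and S.-H. Li, Fox H-kernel and $\theta$-deformation of the Cauchy two-matrix model and Bures ensemble, arXiv:1811.03183.
\bibitem{Giraud} O. Giraud, Distribution of bipartite entanglement for random pure states, arXiv:quant-ph/0611285.
\bibitem{Page} D. N. Page, Average entropy of a subsystem, \emph{Phys. Rev. Lett.} 71 (1993) 1291.
\bibitem{VPO} P. Vivo, M. P. Pato and G. Oshanin, Random pure states: Quantifying bipartite entanglement beyond the linear statistics, arXiv:1602.01230.
\bibitem{Wei17} L. Wei, Proof of Vivo-Pato-Oshanin's conjecture on the fluctuation of von Neumann entropy, \emph{Phys. Rev. E} 96 (2017) 022106.
\bibitem{HW} Y. Huang and L. Wei, Cumulant structures of entanglement entropy, arXiv:2502.05371.
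\bibitem{LP} A. Lytova and L. Pastur, Central limit theorem for linear eigenvalue statistics of random matrices with independent entries, \emph{Ann. Probab.} 37 (2009) 1778.
\bibitem{Wei20} L. Wei, Exact variance of von Neumann entanglement entropy over the Bures-Hall measure, \emph{Phys. Rev. E} 102 (2020) 062128.
\bibitem{WHW} L.-F. Wei, Y. Huang and L. Wei, Skewness of von Neumann entropy over Bures-Hall random states, arXiv:2506.06663.
\bibitem{HWWF} Y. Huang, L.-F. Wei, L. Wei and P. J. Forrester, Difference equations of average entropies, arXiv:2608.27829.
\bibitem{NMV} C. Nadal, S. N. Majumdar and M. Vergassola, Statistical distribution of quantum entanglement for a random bipartite state, arXiv:1006.4091.
\bibitem{BN} G. Borot and C. Nadal, Purity distribution for generalized random Bures mixed states, \emph{J. Phys. A} 45 (2012) 075209.
\bibitem{BGK} G. Borot, A. Guionnet and K. K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, arXiv:1312.6664.
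\bibitem{BGS10} M. Bertola, M. Gekhtman and J. Szmigielski, Cauchy biorthogonal polynomials, arXiv:0904.2602.
\bibitem{CLTY} X.-K. Chang, S.-H. Li, S. Tsujimoto and G.-F. Yu, Two-parameter generalisations of Cauchy bi-orthogonal polynomials and integrable lattices, arXiv:2007.05998.
\bibitem{CR} T. Claeys and S. Romano, Biorthogonal ensembles with two-particle interactions, arXiv:1312.2892.
\bibitem{BGS14} M. Bertola, M. Gekhtman and J. Szmigielski, Cauchy-Laguerre two-matrix model and the Meijer-G random point field, arXiv:1211.5369.
\bibitem{BC} A. Borodin and I. Corwin, Macdonald processes, \emph{Probab. Theory Relat. Fields} 158 (2014) 225.
\bibitem{BG} A. Borodin and V. Gorin, General $\beta$-Jacobi corners process and the Gaussian free field, \emph{Commun. Pure Appl. Math.} 68 (2015) 1774.
\bibitem{GS} V. Gorin and Y. Sun, Gaussian fluctuations for products of random matrices, arXiv:1812.06532.
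\bibitem{Ahn} A. Ahn, Extremal singular values of random matrix products and Brownian motion on $\mathrm{GL}(N,\mathbb C)$, arXiv:2201.11809.
\bibitem{FLZ} P. J. Forrester, D.-Z. Liu and P. Zinn-Justin, Equilibrium problems for Raney densities, \emph{Nonlinearity} 28 (2015) 2265.
\bibitem{LS} V. P. Leonov and A. N. Shiryaev, On a method of calculation of semi-invariants, \emph{Theory Probab. Appl.} 4 (1959) 319.
\end{thebibliography}

\end{document}
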